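# Probabilistic constraints with a lognormal technology matrix: the weakest convexifying substitution at high probability levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the constraint $\mathsf P(A\mathbf x\le\boldsymbol\beta)\ge p$, where the random entries of $A$ have independent normal logarithms with standard deviations at most $\sigma$. The constants in their columns are nonnegative, and $\boldsymbol\beta$ is log-concave and independent of $A$. Prékopa made this constraint convex by substituting $x_j=e^{u_j}$ in the random columns. We prove that a smooth substitution $x_j=\psi(u_j)$ does this for all such data only if $\psi^{1/q}$ is convex, where $q=1+\sigma/(t+\varphi(t)/p)$ and $t=\Phi^{-1}(p)$. This condition is also sufficient, for matrices of any size, when $p$ exceeds an absolute constant $p_0<1$. With $q-1$ doubled it is sufficient at every level. Correlated entries are allowed under a condition on the covariance matrix.

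## 1 Introduction

Let $A$ be a random $m\times n$ matrix and $\boldsymbol\beta$ a random $m$-vector, and put
$$G(\mathbf x)=\mathsf P(A\mathbf x\le\boldsymbol\beta).\tag{1.1}$$
Throughout the paper the columns containing random entries are the first $r$. Each entry of these columns is either a nonnegative constant or a positive random variable $a_{ij}=e^{\alpha_{ij}}$. The associated programming problem is
$$G(\mathbf x)\ge p,\qquad x_1,\dots,x_r\ge0,\qquad \mathbf x\in D,\qquad \min f_0(\mathbf x),\tag{1.2}$$
where $0<p<1$ and $D$ represents the deterministic constraints. Our starting point is the following result.

**THEOREM 1** (Prékopa [12, Theorem 5]). *If the $\alpha_{ij}$ and $\boldsymbol\beta$ have a log-concave joint distribution, then $G(e^{u_1},\dots,e^{u_r},u_{r+1},\dots,u_n)$ is log-concave in $\mathbb R^n$.*

The exponential substitution excludes $x_j=0$ and may destroy the convexity of the rest of (1.2). We ask how close to the identity a substitution can be if the entries are lognormal and the level $p$ is given.

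Let $\mathcal M(\sigma)$, $\sigma>0$, be the class of models, of all sizes, with the following two properties.

- The vector $\boldsymbol\beta$ is independent of $A$ and has a log-concave, possibly degenerate, distribution.
- The $\alpha_{ij}$, listed as $\alpha_1,\dots,\alpha_N$, have a nondegenerate normal distribution whose covariance matrix satisfies
$$C\preceq\sigma\operatorname{diag}(\tau_1,\dots,\tau_N).\tag{1.3}$$
Here $\tau_k=(C^{-1})_{kk}^{-1/2}$ is the conditional standard deviation of $\alpha_k$ given the others.

For independent entries, (1.3) says that every $\alpha_k$ has standard deviation at most $\sigma$. Every positive definite $C$ satisfies (1.3) with some $\sigma$.

A *substitution* is a positive $C^2$ function $\psi$ on an open interval. We call it *admissible for* $(\sigma,p)$ if
$$\{\mathbf u\mid G(\psi(u_1),\dots,\psi(u_r),u_{r+1},\dots,u_n)\ge p\}\tag{1.4}$$
is convex for every model in $\mathcal M(\sigma)$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, put
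$$t=\Phi^{-1}(p),\qquad c=c(p)=t+\frac{\varphi(t)}p,\qquad q(\sigma,p)=1+\frac\sigma{c(p)}.\tag{1.5}$$
If $Z$ is standard normal, then $c=\mathsf E(t-Z\mid Z\le t)>0$. Our main result is that there is an absolute constant $p_0<1$ such that, for $p>p_0$ and all $\sigma>0$,
$$\psi\text{ is admissible for }(\sigma,p)\iff\psi^{1/q(\sigma,p)}\text{ is convex}.\tag{1.6}$$

In Section 2 we prove necessity, at every level. Sections 3 and 4 show that this lower bound is attained for $p>p_0$, and that the exponent $1+2\sigma/c(p)$ suffices for every $p$. We do not compute $p_0$, and we leave open whether (1.6) holds at all levels. Section 5 returns to Problem (1.2).

The closest later work is that of Henrion and Strugarek [5] on convexity at high levels. They treat separable constraints with independent components, and matrices with independent normal rows. Extensions to elliptical laws, copulas and skewed marginals are given in [7] and [13]. The one-dimensional calculation in Theorem 3 is of the kind used in [5]. The converse needs a different method, because a row may contain any number of lognormal terms. We know of no earlier determination of the exponent for such matrices.

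We shall also use the Prékopa–Leindler inequality [8], [11].

**THEOREM 2.** *Let $\theta>0$, and let $F,F_0,F_1$ be nonnegative integrable functions on a Euclidean space such that*
$$F\Big(\frac{z_0+\theta z_1}{1+\theta}\Big)^{1+\theta}\ge F_0(z_0)F_1(z_1)^\theta\qquad\text{for all }z_0,z_1 .$$
*Then $(\int F)^{1+\theta}\ge\int F_0\,(\int F_1)^\theta$. In particular, marginals and convolutions of log-concave functions are log-concave.*

## 2 Lower bounds for the exponent

**THEOREM 3.** *Let $0<p<1$. If $\psi$ is admissible for $(\sigma,p)$, then $\psi^{1/q(\sigma,p)}$ is convex. If convexity of (1.4) is required only for constant $\boldsymbol\beta$, then $\psi^{1/q(\sigma,\sqrt p)}$ is convex. In both statements it is enough to test models with two rows and independent entries.*

PROOF. Put $q=q(\sigma,p)$ and $\chi=\psi^{1/q}$, and suppose that $\chi''(u_0)<0$. Let $L$ be the tangent line of $\chi$ at $u_0$. Consider the row
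$$e^{\mu+\sigma Z}x_1-x_2\le0\tag{2.1}$$
at $x_1=\psi(u)$, $x_2=L(u)$. These points form a line in the new variables. Near $u_0$ the probability of (2.1) is $\Phi(W(u))$, where
$$\sigma W=\log L-q\log\chi-\mu .$$
Choose $\mu$ so that $W(u_0)=t$, and put $k=\chi'(u_0)/\chi(u_0)$. Since $(q-1)/\sigma=1/c$, at $u_0$ we have
$$W'=-\frac kc,\qquad W''=\frac{k^2}c-\frac{q\chi''}{\sigma\chi}.$$
The first two derivatives of $\log\Phi$ at $t$ are $\varphi(t)/p$ and $-c\varphi(t)/p$. Hence, at $u_0$,
$$(\log\Phi(W))''=\frac{\varphi(t)}p\,(W''-cW'^2)=-\frac{\varphi(t)}{p}\,\frac{q\chi''}{\sigma\chi}>0.\tag{2.2}$$

Decrease $\mu$ slightly. Then $\log\Phi(W)-\log p$ is positive and strictly convex near $u_0$. Add the row $x_3\le\beta_2$, where $\beta_2$ is an independent standard exponential variable. In the half-plane $x_2=L(u)$, $x_3\ge0$, and for $u$ near $u_0$, the set (1.4) is given by
$$x_3\le\log\Phi(W(u))-\log p .$$
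It is therefore not convex.

For the second statement, carry out the calculation at the level $\sqrt p$. Take two independent copies of (2.1) in separate variables, evaluated at $u_0+s$ and $u_0-s$. By (2.2), the joint probability has a strict local minimum, equal to $p$, at $s=0$. Fix a small $s>0$ and increase $\mu$ slightly. The points corresponding to $\pm s$ remain feasible, and their midpoint does not. ∎

In particular, the identity is never admissible, even for constant right-hand sides. Moreover $c(p)\to0$ as $p\to0$, and $q(\psi^{1/q}-1)\to\log\psi$ as $q\to\infty$. Together with Theorem 1 and the monotonicity of $G$ in $x_1,\dots,x_r$, this shows that *$\psi$ is admissible at all levels simultaneously if and only if $\log\psi$ is convex*. In that sense Prékopa's substitution cannot be improved, however small $\sigma$ is.

The next theorem shows that (1.3) cannot be replaced by a bound on the variances.

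**THEOREM 4.** *Let $2\Phi(w)-1=p$ and $1<q<1+(\sigma/w)\coth\sigma w$. There is a model with two rows, $\boldsymbol\beta=\mathbf 0$ and jointly normal $\alpha_{ij}$ of variance $\sigma^2$ for which (1.4), with $\psi(u)=u^q$, is not convex.*

PROOF. For a small $\varepsilon>0$ take the rows
$$e^{\sigma(Z+\varepsilon)}x_1+e^{-\sigma(Z+\varepsilon)}x_2\le x_3,\qquad e^{\sigma(Z-\varepsilon)}x_1+e^{-\sigma(Z-\varepsilon)}x_2\le x_4 .$$
With $a=\sigma/(q-1)$, put
$$x_1=(1-as)^q,\quad x_2=(1+as)^q,\quad x_3=L(s),\quad x_4=L(-s),$$
where $L$ is affine and $L(0)=2\cosh\sigma(w+\varepsilon)$.

At $s=0$ the rows confine $Z$ to $[-w-2\varepsilon,w]$ and $[-w,w+2\varepsilon]$. For small $s$, by symmetry, they jointly confine it to $[-z(-s),z(s)]$, where $z(s)$ is the larger root of the first row. Choose the slope of $L$ so that $z'(0)=1$. Differentiating the equation of the root twice gives
$$\big[(\sigma-qa)^2-qa^2\big]\cosh\sigma(w+\varepsilon)+\sigma z''(0)\sinh\sigma(w+\varepsilon)=0 .$$
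The bracket equals $-\sigma^2/(q-1)$, so $z''(0)>w$ for small $\varepsilon$.

The probability $\Phi(z(s))+\Phi(z(-s))-1$ is even in $s$. At zero it has value $p$ and second derivative $2\varphi(w)(z''(0)-w)>0$. Lowering $L$ slightly produces two feasible points with an infeasible midpoint. ∎

The upper limit for $q$ in this theorem exceeds $1+w^{-2}$ for every $\sigma$, whereas $q(\sigma,p)\to1$ as $\sigma\to0$.

## 3 A trace inequality for the normal distribution

Let $\gamma$ denote the standard normal measure in any dimension. We call $\lambda>0$ a *trace constant for the level $p$* if
$$\lambda\int f^2\,(\partial_{\mathbf e}U)\,e^{-U}d\gamma\le\int(|\nabla f|^2+f^2)\,e^{-U}d\gamma\tag{3.1}$$
holds for every $N$ and every $f\in C_c^\infty(\mathbb R^N)$ whenever

- $U\ge0$ is smooth and convex on $\mathbb R^N$, with $\int e^{-U}d\gamma>p$;
- $\mathbf e$ is a unit vector with $\partial_{\mathbf e}U\ge0$ everywhere.

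When $e^{-U}$ approaches the indicator of a convex set, the left side becomes a boundary integral weighted by the $\mathbf e$-component of the normal. An unweighted Gaussian trace theorem is given in [9, Theorem 2.10], and Hermite eigenvalues with a constant Robin parameter are studied in [3] and [15].

We first reduce (3.1) to two statements about functions of one variable. The device of differentiating Theorem 2 is due to Bobkov and Ledoux [2]. Euclidean trace inequalities have been proved by a related argument in [14], and by transport in [10].

**THEOREM 5.** *Let $\rho_0,\rho_1$ be positive continuous functions on $\mathbb R$, and let $\kappa\ge0$. Suppose that for all real $b,d$ and all $f\in C_c^\infty(\mathbb R)$,*
$$\int_{-\infty}^b(f'^2+f^2)\varphi\ \ge\ \Big(\lambda+\frac{b-d}2\Big)f(b)^2\varphi(b)+\frac12\log\frac{\rho_1(d)}{\rho_0(b)}\int_{-\infty}^bf^2\varphi,\tag{3.2}$$
$$\rho_1(b)-\rho_0(b)\ge\kappa(\Phi(b)-p).\tag{3.3}$$
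*Then $\lambda$ is a trace constant for the level $p$.*

PROOF. Use orthogonal coordinates $(s,y)$, with $s$ along $\mathbf e$. Choose $R$ so large that $f$ is supported in $\{|s|<R\}$ and $\int_{|s|\le R}e^{-U}d\gamma>p$. On the convex set
$$\Omega=\{z=(y,\eta)\mid U(-R,y)\le\eta\}$$
define
$$d\nu=d\gamma(y)\,e^{-\eta}d\eta,\qquad b(z)=\max\{s\in[-R,R]\mid U(s,y)\le\eta\}.$$
The function $b$ is concave, and $\nu(\Omega)\le1$.

For fixed $y$ and $|s|\le R$, the set $\{\eta\mid b\ge s\}$ has exponential measure $e^{-U(s,y)}$. Thus $b$ has density $(\partial_sU)e^{-U}$ on $(-R,R)$, and the right side of (3.1) minus the left side equals $\int_\Omega\mathcal E\,d\nu$, where
$$\mathcal E(z)=\int_{-\infty}^{b}(|\nabla f|^2+f^2)\varphi(s)\,ds-\lambda f(b,y)^2\varphi(b).$$
Also $\int\Phi(b)\,d\nu>p$, so (3.3) gives
$$\int\rho_1(b)\,d\nu\ge\int\rho_0(b)\,d\nu.\tag{3.4}$$

For $\delta>0$ put
$$\ell(s,y)=\log\Big(\delta+\int_{-\infty}^sf(\xi,y)^2\varphi(\xi)\,d\xi\Big).$$
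This function is nondecreasing in $s$, and it is bounded together with its first and second derivatives. Below, $\ell$ and its partial derivatives are evaluated at $(b(z),y)$. Define
$$\Xi(z)=\tfrac12|\nabla_y\ell|^2+\max_{|d|\le R}\big[(b-d)\,\partial_s\ell+\log\rho_1(d)\big].$$
By the Cauchy–Schwarz inequality, $e^\ell|\nabla_y\ell|^2\le4\int_{-\infty}^b|\nabla_yf|^2\varphi$. Combining this with (3.2), we obtain
$$2\mathcal E\ge e^\ell\big(\Xi-\log\rho_0(b)\big)-K\delta,\tag{3.5}$$
where $K=\max_{|b|,|d|\le R}|\log(\rho_1(d)/\rho_0(b))|$.

Now let $z_0,z_1\in\Omega$ and $z=(z_0+\theta z_1)/(1+\theta)$. Write $d=b(z_1)$ and $\Delta=y-y_1$. Then $y_0=y+\theta\Delta$, and concavity gives $b(z_0)\le b+\theta(b-d)$. By monotonicity and Taylor's formula,
$$\ell(b(z_0),y_0)\le\ell+\theta\big[(b-d)\partial_s\ell+\Delta\cdot\nabla_y\ell\big]+K_1\theta^2(1+|\Delta|^2).$$
The density $\omega$ of $\nu$ satisfies
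$$\omega(z_0)\,\omega(z_1)^\theta=\omega(z)^{1+\theta}e^{-\theta(1+\theta)|\Delta|^2/2}.$$
Maximizing over $d$ and $\Delta$, we find that for small $\theta$ Theorem 2 applies to
$$F_0=e^\ell\omega,\qquad F_1=\rho_1(b)\,\omega,\qquad F=\omega\exp\frac{\ell+\theta\Xi+K_2\theta^2}{1+\theta},$$
all extended by zero outside $\Omega$. The constants $K_1,K_2$ do not depend on $\theta,z_0,z_1$.

The resulting inequality is an equality at $\theta=0$, and $\ell,\Xi$ are bounded. Differentiating its logarithm at zero, with $J=\int e^\ell d\nu$, gives
$$\int e^\ell(\Xi-\ell)\,d\nu\ge J\log\frac{\int\rho_1(b)\,d\nu}J .$$
On the other hand, Jensen's inequality gives
$$\int e^\ell(\log\rho_0(b)-\ell)\,d\nu\le J\log\frac{\int\rho_0(b)\,d\nu}J .$$
Subtracting and using (3.4) and (3.5), we get $2\int\mathcal E\,d\nu\ge-K\delta$. Let $\delta\to0$. ∎

**THEOREM 6.** *For every $0<p<1$, the number $c(p)/2$ is a trace constant for the level $p$. There is an absolute constant $p_0<1$ such that $c(p)$ is a trace constant for every level $p>p_0$.*

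PROOF. *The constant $c/2$.* Take $\rho_0(b)=\Phi(b)$ and $\rho_1(b)=e^2\Phi(b-c)$. Given $b$ and $d$, put $a=\Phi(d-c)/\Phi(b)$, and define $T$ on $(-\infty,b]$ by $\Phi(T(s))=a\Phi(s)$. Then $\log T'=\log a+(T^2-s^2)/2$. The function $Y=(s-T)/2$ satisfies $Y(b)=(c+b-d)/2$ and, since $1-T'\le-\log T'$,
$$Y'+Y^2-sY=\frac{1-T'}2+\frac{T^2-s^2}4\le-\frac12\log a .$$
Thus (3.2), with $\lambda=c/2$, follows from
$$0\le\int_{-\infty}^b(f'-Yf)^2\varphi=\int_{-\infty}^b\big[f'^2+(Y'+Y^2-sY)f^2\big]\varphi-Y(b)f(b)^2\varphi(b).$$

Since $\varphi(b-c)/\varphi(b)$ increases, $\rho_1-\rho_0$ is a convex function of $\Phi(b)$. It tends to zero with $\Phi(b)$. It is positive at $b=t$, because Jensen's inequality gives
$$\log\Phi(t-c)\ge\mathsf E(\log\Phi(Z)\mid Z\le t)=\log p-1 .$$
Its tangent at $\Phi(b)=p$ therefore has positive slope, and (3.3) follows.

For $\lambda=c$ we construct $\rho_0,\rho_1$ from an eigenvalue problem, in three steps.

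*Step 1: inequality (3.2).* Let $\Lambda(b,d)$ be the supremum of
$$\Big(c+\frac{b-d}2\Big)f(b)^2\varphi(b)-\int_{-\infty}^bf'^2\varphi\qquad\text{subject to}\quad\int_{-\infty}^bf^2\varphi=1 .$$
In terms of $h(w)=(f\sqrt\varphi)(b-w)$, this expression equals
$$\Big(c-\frac d2\Big)h(0)^2-\int_0^\infty\Big[h'^2+\Big(\frac{(w-b)^2}4-\frac12\Big)h^2\Big]dw .$$
So $-\Lambda$ is the lowest eigenvalue of a harmonic oscillator on a half-line with a Robin condition. It is simple, and its eigenfunction is the only positive one. By standard perturbation theory [6, Chapter VII], $\Lambda$ is smooth, and with $h$ the normalized eigenfunction,
$$2\Lambda_b=\int_0^\infty wh^2\,dw-b,\qquad 2\Lambda_d=-h(0)^2.\tag{3.6}$$

Fix $b$ and let $d_1<d_2$, so that $\Lambda_1>\Lambda_2$. The Wronskian $h_2'h_1-h_1'h_2$ has derivative $(\Lambda_2-\Lambda_1)h_1h_2<0$ and vanishes at infinity. It is therefore positive, and $h_2/h_1$ increases. Hence $\int wh_2^2\ge\int wh_1^2$, which shows that $\Lambda_{bd}\ge0$.

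Define
$$\log\rho_1(b)=-2\int_t^b\Lambda_d(s,s)\,ds,\qquad\rho_0(b)=\rho_1(b)\,e^{2\Lambda(b,b)-2}.$$
The function $d\mapsto2\Lambda(b,d)+\log\rho_1(d)$ has derivative $2\Lambda_d(b,d)-2\Lambda_d(d,d)$, so it is largest at $d=b$. This says that
$$1-\Lambda(b,d)\ge\tfrac12\log\big(\rho_1(d)/\rho_0(b)\big),$$
which is (3.2). By (3.6) we also have $(\log\rho_0)'=2\Lambda_b(b,b)>-b$. Thus
$$\rho_0/\varphi\ \text{ is increasing.}\tag{3.7}$$

*Step 2: a parametrization.* For $v<1$ put
$$I(v,s)=\int_0^\infty\zeta^{-v}e^{s\zeta-\zeta^2/2}d\zeta,\qquad M=I_s/I .$$
Regard $\zeta$ as a random variable with density proportional to the integrand. Then $M=\mathsf E\zeta$, $M_s=\operatorname{Var}\zeta>0$ and $M_v=-\operatorname{Cov}(\zeta,\log\zeta)<0$. For fixed $s$, the function $M$ decreases from $\infty$ to $0$ as $v$ runs through $(-\infty,1)$.

Integration by parts gives $I_{ss}-sI_s=(1-v)I$. So whenever $M(v,b)=c+(b-d)/2$, the positive function $I(v,\cdot)$ is a multiple of the extremal $f$ of Step 1, and $\Lambda(b,d)=1-v$.

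Define $b(v)$ by $M(v,b(v))=c$. This is an increasing map of $(-\infty,1)$ onto $\mathbb R$. Since $I(0,s)=\Phi(s)/\varphi(s)$, we have $b(0)=t$. Along this curve put $V=\operatorname{Var}\zeta$ and $k=c\,b'(v)$. Implicit differentiation gives
$$k=\frac{c\operatorname{Cov}(\zeta,\log\zeta)}V,\qquad-2\Lambda_d(b,b)=\frac1{\operatorname{Cov}(\zeta,\log\zeta)} .$$
Therefore
$$\rho_1=\exp\int_0^v\frac{dv'}{V(v')},\qquad\rho_0=e^{-2v}\rho_1.\tag{3.8}$$

We need two bounds. By (3.6) and integration by parts,
$$\frac{dv}{db}=-\Lambda_b-\Lambda_d=\int_{-\infty}^bff'\varphi\le c,$$
because $f'/f=M(v,s)\le c$ for $s\le b$. Hence $k\ge1$. For $v<0$, integration by parts in $\zeta$ and Jensen's inequality give
$$V=1+v\,(c\,\mathsf E\zeta^{-1}-1)\le1 .$$

Next we claim that as $p\to1$, uniformly for $-1\le v\le0.9$,
$$V\to1,\qquad k\to1,\qquad k'\to0.\tag{3.9}$$
At the parameters $(v,b)$, the variable $S=\zeta-b$ has density proportional to $(1+S/b)^{-v}e^{-S^2/2}$ on $S>-b$. Put $S_1=b\log(\zeta/b)$. As $b\to\infty$, each mixed moment of $(S,S_1)$ tends to that of $(Z,Z)$, uniformly in $v$. On $S\ge-b/2$ this follows by dominated convergence, since $|S_1|\le2|S|$ there. The remaining part is at most a polynomial in $b$ times $e^{-b^2/8}$, since $v\le0.9$.

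It follows that $M(v,b)=b+o(1)$. As $c\to\infty$, we get $b(v)=c+o(1)$, and then $V\to1$ and $k\to1$.

Let $S_2$ be $b'(v)\zeta-\log\zeta$ minus its mean. Up to an additive constant, $S_2=kS/c-S_1/b$, so $\mathsf ES_2^4=O(c^{-4})$. Differentiating $\mathsf E(\zeta-c)=0$ twice along the curve gives
$$b''V=-\mathsf E[(\zeta-c)S_2^2]=O(c^{-2}).$$
Thus $k'=O(1/c)$, and (3.9) is proved.

*Step 3: inequality (3.3).* Put $\kappa=2c/(k(0)\varphi(t))$ and
$$\Gamma(v)=\rho_1-\rho_0-\kappa(\Phi(b)-p).$$
Then $\Gamma(0)=0$, and by (3.8)
$$\Gamma'(v)=\frac{2\varphi(b)}{\varphi(t)}\left[a(v)\Big(1+\frac{e^{2v}-1}{2V}\Big)-\frac{k(v)}{k(0)}\right],\qquad a(v)=\frac{\rho_0(b)\varphi(t)}{\varphi(b)} .$$
By (3.7), $0<a\le1$ for $v\le0$, and $a\ge1$ for $v\ge0$. Take $p$ sufficiently close to $1$ and distinguish three ranges.

- Let $-1\le v\le0.9$. By (3.9), $|k(v)/k(0)-1|\le|v|/4$. The term $(e^{2v}-1)/(2V)$ has the sign of $v$ and modulus at least $|v|/4$. Hence $v\Gamma'(v)\ge0$.
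- Let $v\le-1$. Since $V\le1$, we have $1+(e^{2v}-1)/(2V)<0.6$, while $k(v)/k(0)\ge1/k(0)>0.6$. Hence $\Gamma'(v)<0$.
- Let $0.9\le v<1$. The function $\rho_1-\rho_0=\rho_1(1-e^{-2v})$ is at least its value at $0.9$. By (3.8) and (3.9), that value tends to $2\sinh0.9>2.05$. On the other hand $\kappa(\Phi(b)-p)\le\kappa(1-p)$, which tends to $2$. Hence $\Gamma(v)>0$.

Thus $\Gamma\ge0$ everywhere, and Theorem 5 applies. Steps 1–3 involve no parameter other than $p$, so $p_0$ is absolute. ∎

## 4 A convexity theorem concerning the function (1.1)

**THEOREM 7.** *Consider a model in $\mathcal M(\sigma)$. Suppose either that $q\ge1+2\sigma/c(p)$, or that $p>p_0$ and $q\ge1+\sigma/c(p)$. Put*
$$H(\mathbf u)=G(u_1^q,\dots,u_r^q,u_{r+1},\dots,u_n),\qquad u_1,\dots,u_r\ge0 .$$
*Then $\{H\ge p\}$ is convex and $\log H$ is concave on it. Every substitution $\psi$ for which $\psi^{1/q}$ is convex is admissible for $(\sigma,p)$.*

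PROOF. *Smoothing.* Let $\mathbf Z$ be an independent standard normal $m$-vector, and put
$$e^{-Q(\mathbf y)}=\mathsf P(\mathbf y\le\boldsymbol\beta+\sqrt\varepsilon\,\mathbf 1+\varepsilon\mathbf Z),\qquad G_\varepsilon(\mathbf x)=\mathsf E\,e^{-Q(A\mathbf x)} .$$
The function $e^{-Q}$ is a Gaussian convolution of a nonincreasing log-concave function. So $Q$ is nonnegative, smooth, convex and nondecreasing, and $\nabla^2Q\preceq\varepsilon^{-2}I$. Almost surely $\sqrt\varepsilon+\varepsilon Z_i$ tends to zero from above. Hence $G_\varepsilon\to G$ pointwise as $\varepsilon\to0$.

Write $\boldsymbol\alpha=\mathsf E\boldsymbol\alpha+B\mathbf g$, where $\mathbf g$ is standard normal in $\mathbb R^N$ and $BB'=C$. Let $B_k$ be the rows of $B$. The function corresponding to $H$ is
$$H_\varepsilon(\mathbf u)=\int e^{-U}d\gamma,\qquad U(\mathbf g,\mathbf u)=Q\big(A(\mathbf g)\mathbf x(\mathbf u)\big).$$
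Assume for now that $\lambda$ is a trace constant for a level $p'$ and that $q\ge1+\sigma/\lambda$. Let
$$O=\{\mathbf u\mid u_1,\dots,u_r>0,\ H_\varepsilon(\mathbf u)>p'\}.$$

*Local concavity.* Fix $\mathbf u\in O$, and let dots denote derivatives along a line through $\mathbf u$. Let $\langle\cdot\rangle$ denote the mean with respect to $e^{-U}d\gamma/H_\varepsilon$. The first two derivatives of $U$ grow at most exponentially in $|\mathbf g|$, so
$$(-\log H_\varepsilon)^{\cdot\cdot}=\langle\ddot U\rangle-\langle(\dot U-\langle\dot U\rangle)^2\rangle .$$

We use the known $L^2$ form of Prékopa's theorem (see [1], [4]). Put $\mathcal L=\Delta-(\mathbf g+\nabla U)\cdot\nabla$, with derivatives in $\mathbf g$. For $\phi\in C_c^\infty$ and $X=\nabla\phi$, integration by parts gives
$$\langle\dot U\mathcal L\phi\rangle=-\langle\nabla\dot U\cdot X\rangle,\qquad\langle(\mathcal L\phi)^2\rangle=\langle\|\nabla X\|^2+|X|^2+\nabla^2U(X,X)\rangle,$$
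where $\|\cdot\|$ is the Hilbert–Schmidt norm. Therefore
$$(-\log H_\varepsilon)^{\cdot\cdot}+\langle(\dot U-\langle\dot U\rangle-\mathcal L\phi)^2\rangle=\langle\Theta+\|\nabla X\|^2+|X|^2\rangle,\tag{4.1}$$
where $\Theta=\ddot U+2\nabla\dot U\cdot X+\nabla^2U(X,X)$.

At each point, $\Theta$ is the second derivative of $U$ in the direction $(X,\dot{\mathbf u})$. As $Q$ is convex, $\Theta$ is at least the sum of the second derivatives of the rows $(A\mathbf x)_i$, weighted by $\partial_iQ\ge0$. Constant entries contribute nonnegative amounts. For a random entry $a_{ij}=e^{\alpha_k}$, put $f_k=B_kX$ and $h=\dot u_j/u_j$. The second derivative of $a_{ij}u_j^q$ is $a_{ij}u_j^q$ times
$$(f_k+qh)^2-qh^2=q(q-1)\Big(h+\frac{f_k}{q-1}\Big)^2-\frac{f_k^2}{q-1}.$$
Consequently
$$\Theta\ge-\frac1{q-1}\sum_k\frac{\partial U}{\partial\alpha_k}f_k^2.\tag{4.2}$$

Let $\mathbf e_k$ be $\tau_k$ times the $k$-th column of $B^{-1}$. It is a unit vector, and $\partial_{\mathbf e_k}U=\tau_k\,\partial U/\partial\alpha_k\ge0$. Condition (1.3) is equivalent to $\sum_k\tau_k^{-1}B_k'B_k\preceq\sigma I$. Since $U$ is convex in $\mathbf g$, we may apply (3.1) to each $f_k$ and obtain
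$$\lambda\sum_k\Big\langle\frac{\partial U}{\partial\alpha_k}f_k^2\Big\rangle\le\sum_k\frac{\langle|\nabla f_k|^2+f_k^2\rangle}{\tau_k}\le\sigma\langle\|\nabla X\|^2+|X|^2\rangle .$$
By (4.2) and $\sigma\le\lambda(q-1)$, the right side of (4.1) is nonnegative.

The functions $\mathcal L\phi$ are dense among the square integrable functions of mean zero. Indeed, a function $F$ orthogonal to all of them is smooth and satisfies $\mathcal LF=0$. Then $\langle|\nabla(\xi F)|^2\rangle=\langle F^2|\nabla\xi|^2\rangle$ for every cutoff $\xi$, and letting $\xi\uparrow1$ with $\sup|\nabla\xi|\to0$ shows that $F$ is constant. So the second term on the left of (4.1) can be made arbitrarily small. Hence $\nabla^2\log H_\varepsilon\preceq0$ on $O$.

*Convexity of $O$.* By Theorem 2, $G_\varepsilon$ is log-concave in the variables of Theorem 1. Thus $O$ is homeomorphic to a convex set and is connected.

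Fix $\mathbf u^0\in O$. The points $\mathbf u$ with $[\mathbf u^0,\mathbf u]\subset O$ form a nonempty open set. On each such segment $H_\varepsilon\ge\min(H_\varepsilon(\mathbf u^0),H_\varepsilon(\mathbf u))$. This inequality passes to limits, so the set is also closed in $O$. It therefore equals $O$, and $O$ is convex.

For $0<\theta<1$, let $\mathbf x^{\theta,q}$ be the point obtained by averaging $\mathbf x^0$ and $\mathbf x^1$ in the variables $\mathbf u$, with weights $1-\theta$ and $\theta$. We have proved that
$$G_\varepsilon(\mathbf x^{\theta,q})\ge G_\varepsilon(\mathbf x^0)^{1-\theta}G_\varepsilon(\mathbf x^1)^\theta\tag{4.3}$$
whenever $G_\varepsilon(\mathbf x^0),G_\varepsilon(\mathbf x^1)>p'$. By continuity of $G_\varepsilon$, some of the first $r$ coordinates may be zero.

*Passage to the limit.* Let $q$ be as in the theorem, and let $G(\mathbf x^0),G(\mathbf x^1)\ge p$. Take $q'>q$. By Theorem 6 and the continuity of $c$, some level $p'<p$ has a trace constant $\lambda$ with $q'\ge1+\sigma/\lambda$. Thus (4.3) holds with $q'$ for all small $\varepsilon$. Let $\varepsilon\to0$ and then $q'\downarrow q$. Since $G$ is upper semicontinuous,
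$$G(\mathbf x^{\theta,q})\ge G(\mathbf x^0)^{1-\theta}G(\mathbf x^1)^\theta .$$
This proves the assertions about $H$. The assertion about $\psi$ follows because $H$ is nonincreasing in $u_1,\dots,u_r$. ∎

Theorems 3 and 7 together prove (1.6).

## 5 Consequences for the solution of Problem (1.2)

For a model in $\mathcal M(\sigma)$, substitute $x_j=u_j^q$ for $j\le r$, with $q$ as in Theorem 7. If $D$ and $f_0$ are convex in the new variables, then (1.2) is a convex program. The function $-\log(\log H-\log p)$ is then a convex penalty function on $\{H>p\}$. The value $x_j=0$ remains available, so the positive lower bounds introduced in [12, Section 3] are not needed.

The class of convex problems also becomes larger. A return $\sum_{j\le r}d_jx_j^{\vartheta}$, with $d_j\ge0$ and $0<\vartheta\le1/q$, is concave in $\mathbf u$. It may therefore be maximized or bounded from below, whereas the exponential substitution turns it into a convex function.

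The exponents involved can be close to one. For $\sigma=0.2$ and $p=0.95$ we have $c(p)=1.753\ldots$. The parts of Theorems 3 and 7 that hold at every level place the least admissible positive exponent between $1.114$ and $1.229$, whatever the numbers of rows and columns.
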